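# Continuous selections and the solvability of multiple-set split feasibility problems for total asymptotically strict pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which classes of multiple-set split feasibility problems admit a convergent algorithm. The mappings are uniformly Lipschitzian total asymptotically strict pseudocontractions on separable Hilbert spaces, with a given constant $\kappa<1$. If a solution can be selected continuously as a function of the constraint sets, then there is a strongly convergent method that needs neither summability nor knowledge of the error sequences $\mu_n,\xi_n$.

Our main result is a converse. Suppose that the constraint sets lie in fixed compact sets, up to an unknown translation in an additional infinite-dimensional factor, and that the permitted error sequences are closed under decreasing rearrangement. Then a deterministic method based on evaluations of the mappings solves the whole class, weakly or strongly, if and only if a continuous selection exists or the errors satisfy a common condition $\sum\psi(\mu_n+\xi_n)<\infty$.

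**AMS Subject Classification:** 47J25; 47H09; 54C65.

**Keywords:** multiple-set split feasibility problem, total asymptotically strict pseudocontraction, continuous selection, summability condition

## 1. Introduction and preliminaries

In what follows, $H,H_1,H_2$ are separable real Hilbert spaces. We write $F(T)$ for the fixed point set of $T$ and $P_C$ for the metric projection onto $C$. A *gauge* is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at $0$.

A mapping $T:H\to H$ is *uniformly Lipschitzian* if its iterates have a common Lipschitz constant. It is *asymptotically nonexpansive* [1] if $T^n$ is $k_n$-Lipschitzian with $k_n\to1$. It is *semi-compact* if every bounded sequence with $x_n-Tx_n\to0$ has a convergent subsequence. The next class is due to Yang, Chang, Cho and Kim [2].

**Definition 1.1** Let $\kappa\in[0,1)$, let $\phi$ be a gauge, and let $\mu_n,\xi_n\ge0$ tend to $0$. We call $T$ a *$(\kappa,\{\mu_n\},\{\xi_n\},\phi)$-total asymptotically strict pseudocontraction* if, for all $x,y,n$,

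$$\|T^nx-T^ny\|^2\le\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2+\mu_n\phi(\|x-y\|)+\xi_n.\tag{1.1}$$

We denote by $\mathcal T_\kappa$ the class of those mappings that are also uniformly Lipschitzian and have a fixed point.

The multiple-set split feasibility problem comes from Censor et al. [3], and its fixed point form from Censor and Segal [4]. Given a bounded linear operator $A:H_1\to H_2$, it asks for a point of

$$\Gamma=\{x:\ x\in F(S_i),\ Ax\in F(T_i),\ 1\le i\le N\}.\tag{1.2}$$

In [2], a cyclic iteration for (1.2) is studied under the hypothesis $\sum(\mu_n+\xi_n)<\infty$, with semi-compactness added for strong convergence; see also [5,6]. That iteration needs some care. If $N=2$, $S_2=-I$ and the other mappings are the identity, then only even powers of $S_2$ occur, so the iterates never move although $\Gamma=\{0\}$. From [2] we use only the demiclosedness principle. Hybrid projection methods for a single mapping [7,8] avoid summability, but they take the error sequences as input.

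Our aim is to determine which hypotheses on the errors and on the constraint sets allow a convergence theorem at all. For mappings in $\mathcal T_\kappa$, Theorem 2.1 gives two sufficient conditions: summability with respect to some gauge, and the existence of a continuous selection of solutions. It then shows that, for deterministic methods, there is no third possibility. This last assertion concerns uniformly compact constraints with an unknown infinite-dimensional translation, and error families closed under decreasing rearrangement.

The nearest analogue known to us is Bakushinskii's theorem [9] that an ill-posed linear problem cannot be regularized without the noise level. In our setting every evaluation is exact, so the perturbations must be concealed in the dynamics of fixed mappings. Neumann [10] classified the computational difficulty of fixed point problems for nonexpansive mappings, for which convergent iterations do exist.

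Several tools are borrowed. We use Halpern's anchoring [11] with averaged powers as in [12], a shift in the spirit of [1], and the resisting oracle of Nemirovsky and Yudin [13]. The enumeration and stabilization arguments follow ideas from inductive inference [14]; compare also the double limit theorem in [15].

**Definition 1.2** A *method* is a deterministic procedure which, at step $n$, evaluates one of the mappings at one point and then outputs $x_n$. The mapping, the point and the output are arbitrary functions of the values observed so far. The operator $A$ and the class of problems are known to the method.

Any scheme with finitely many evaluations per step is a method: repeat the last output until the next one is ready.

**Lemma 1.3** Let $T\in\mathcal T_\kappa$. Put $B_n=I-T^n$, $c=(1-\kappa)/2$ and $\varepsilon_n=\mu_n\phi(1)+\xi_n$. Then

$$\langle B_nx-B_ny,x-y\rangle\ge c\|B_nx-B_ny\|^2-\varepsilon_n(1+\|x-y\|^2).\tag{1.3}$$

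Moreover, $F(T)$ is closed and convex.

*Proof* Let $V=I-(1-\kappa)B_n$ and $d=\|x-y\|$. For $d\le1$, (1.1) gives $\|Vx-Vy\|^2\le d^2+(1-\kappa)\varepsilon_n$. For larger $d$, divide $[x,y]$ into $\lceil d\rceil$ equal parts. In both cases,

$$\|Vx-Vy\|^2\le d^2+(1-\kappa)(1+d)^2\varepsilon_n.$$

Expanding the left side gives (1.3).

If $x$ is a convex combination of $p,q\in F(T)$, take the same combination of (1.3) with $y=p$ and $y=q$. This gives $T^nx\to x$, so $Tx=x$ by continuity. Closedness is clear. ∎

**Lemma 1.4** [2, Proposition 1.7] If $T\in\mathcal T_\kappa$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$.

**Lemma 1.5** (Michael [16]) Let $\Psi$ be a lower semicontinuous set-valued mapping, with nonempty values, from a metric space to a Banach space. Then $g\mapsto\overline{\operatorname{conv}}\,\Psi(g)$ has a continuous selection.

**Proposition 1.6** There is $M=M(\kappa)$ such that, for all $T\in\mathcal T_\kappa$ and $x\in H$,

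$$\operatorname{dist}(x,F(T))\le M\sup_k\|x-T^kx\|.$$

*Proof* All orbits are bounded. Fix a Banach limit LIM, define $Rx$ by $\langle Rx,y\rangle=\operatorname{LIM}_k\langle T^kx,y\rangle$, and put $B=I-R$ and

$$D(x)=\operatorname{LIM}_k\|B_kx\|^2,\qquad \gamma_n(x)=\operatorname{LIM}_k\|T^kx-T^{k+n}x\|^2,\qquad \delta(x)^2=\limsup_n\gamma_n(x).$$

The constants implied by $\lesssim$ depend only on $\kappa$. We use Minty's theorem [17]: $I+G$ is onto whenever $G$ is continuous and monotone on a Hilbert space.

**(1) We collect some inequalities.** By (1.3), $\limsup_k\|T^kx-T^ky\|\le L\|x-y\|$, where $L=1+1/c$. Thus $R$ is $L$-Lipschitzian and $\gamma_n(x)\le L^2\|B_nx\|^2$. Also,

$$\langle By-Bz,y-z\rangle\ge c\operatorname{LIM}_k\|B_ky-B_kz\|^2.$$

Since $T^kx-T^{k+n}x=B_{k+n}x-B_kx$, Minkowski's inequality gives $\delta(x)^2\le4D(x)$ and

$$\gamma_n(z)^{1/2}\le L\|B_ny\|+2\big(c^{-1}\langle By-Bz,y-z\rangle\big)^{1/2}.\tag{1.4}$$

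Apply (1.3) to $y$ and $T^kx$, and take $\operatorname{LIM}_k$. By shift invariance, $B_nT^kx$ has weak mean $0$, and $\langle B_nT^kx,T^kx\rangle$ has mean $\gamma_n(x)/2$. Therefore

$$\langle B_ny,Rx-y\rangle+c\|B_ny\|^2\le\gamma_n(x)+\varepsilon_n\big(1+\sup_k\|y-T^kx\|^2\big).\tag{1.5}$$

Taking $\operatorname{LIM}_n$, we obtain

$$\langle By,Rx-y\rangle+cD(y)\le\delta(x)^2.\tag{1.6}$$

**(2) For each $x$ there is $z$ with $\delta(z)\le\delta(x)/2$ and $\|Rz-Rx\|\lesssim\delta(x)$.** We may assume that $\delta:=\delta(x)>0$. Let $K\ge1$ and solve $z+K^6Bz=Rx$. By (1.6),

$$\|Bz\|\le K^{-3}\delta,\qquad \delta(z)\lesssim\delta,\qquad \|Rz-Rx\|\le2K^3\delta.$$

It suffices to prove $\delta(z)\lesssim\delta/K$ and then fix a large $K=K(\kappa)$.

Choose $n_j\to\infty$ with $\gamma_{n_j}(z)\to\delta(z)^2$. Let $\widehat H\supset H$ be the Hilbert space ultrapower along a free ultrafilter on $\mathbb N$. Extend $R$ and $B$ coordinatewise, and define $G[y_j]=[B_{n_j}y_j]$. By (1.3), $G$ is monotone and $(1/c)$-Lipschitzian. The function

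$$f(w)=\sup_{y\in\widehat H}\langle Gy,w-y\rangle$$

is convex and lower semicontinuous. By (1.5), $f(Rz)\le\delta(z)^2$, and $f(Ry)\le L^2\|Gy\|^2$ for every $y\in\widehat H$.

Suppose that $f(w)\le\eta^2$ and $\lambda>0$. The solution of $y+\lambda^2Gy=w$ satisfies $\|Gy\|\le\eta/\lambda$ and $\|y-w\|\le\lambda\eta$. The case $\lambda=1$ shows that $\|Gw\|\le L\eta$. For any $\lambda$, the point $w'=Ry$ satisfies

$$f(w')\le(L\eta/\lambda)^2,\qquad \|w'-Rw\|\le L\lambda\eta.\tag{1.7}$$

Starting from $w=Rz$, apply (1.7) with $\lambda=K$ and then with $\lambda=K^2$. Since $\|Rw-z\|\le L\|w-z\|+\delta$, we obtain a positive $\eta\lesssim K^{-3}\delta$ for which $Z=\{f\le\eta^2\}$ is nonempty and $\operatorname{dist}(z,Z)\lesssim K\delta$.

Let $y=P_Zz$. By (1.7) with $\lambda=L$, some $w'\in Z$ satisfies $\|w'-Ry\|\le L^2\eta$. As $\langle y-w',y-z\rangle\le0$,

$$\langle By-Bz,y-z\rangle\le(L^2\eta+\|Bz\|)\|y-z\|\lesssim K^{-2}\delta^2.$$

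We also have $\|Gy\|\le L\eta$. Passing to the ultralimit in (1.4) gives $\delta(z)\lesssim\delta/K$.

**(3) We iterate.** Step (2) yields $z_0=x,z_1,\dots$ with $\delta(z_j)\le2^{-j}\delta(x)$ and $Rz_j\to p$, where $\|p-Rx\|\lesssim\delta(x)$. Using (1.6) for $p$ and $z_j$, we get $D(p)=0$. Since

$$\|p-Tp\|\le\|B_{k+1}p\|+\operatorname{Lip}(T)\|B_kp\|,\tag{1.8}$$

it follows that $p\in F(T)$. Finally, $\|x-p\|\le\|Bx\|+\|Rx-p\|\lesssim D(x)^{1/2}$. ∎

**Proposition 1.7** Given $\kappa$ and $u\in H$, there is a procedure, with finitely many evaluations at each stage, whose outputs converge to $d=\operatorname{dist}(u,F(T))$ for every $T\in\mathcal T_\kappa$.

*Proof* Let $\{y_k\}$ be dense in $H$, and fix $j\ge1$. Say that a triple $(q,i,m)\in\mathbb Q\times\mathbb N^2$ *passes test $k$* if

- (a) $\|u-y_i\|+M\|y_i-T^ky_i\|\le q+1/j$, and
- (b) $\|y_k-u\|\ge q$ or $\|y_k-Ty_k\|\ge1/m$.

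If a triple passes all tests, then $d\in[q,q+1/j]$, by Proposition 1.6 and the continuity of $T$. Such a triple exists. Indeed, take $q<d<q+1/j$ and take $y_i$ close to $P_{F(T)}u$. The uniform Lipschitz condition gives (a), and Lemma 1.4 gives (b) for some $m$.

Enumerate the triples. At stage $n\ge j$, find the first one that passes tests $1,\dots,n$, and put $I_{j,n}=[q,q+1/j]$. For fixed $j$, this interval is eventually constant and contains $d$. Output a point of $I_{1,n}\cap\dots\cap I_{J,n}$, where $J\le n$ is the largest index for which the intersection is nonempty. These outputs tend to $d$. ∎

## 2. Multiple-set split feasibility problem

A *configuration* is a tuple $g=(C_1,\dots,C_N,Q_1,\dots,Q_N)$ of closed convex sets such that

$$\Gamma(g)=\bigcap_i\big(C_i\cap A^{-1}Q_i\big)\ne\emptyset.$$

We write $g_n\to g$ if the distance functions of corresponding sets converge pointwise. We work with the following data.

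1. The spaces $H_1,H_2$, the operator $A$, the integer $N\ge1$ and the constant $\kappa\in[0,1)$ are fixed.
2. $\mathcal F$ is a family of configurations, and $\mathcal R$ is a set of nonnegative null sequences.
3. $\mathcal P(\mathcal F,\mathcal R)$ is the class of problems (1.2) whose mappings belong to $\mathcal T_\kappa$, satisfy (1.1) for some $\phi$ and some $\{\mu_n+\xi_n\}\in\mathcal R$, and have fixed point sets forming a member of $\mathcal F$.

The two relevant properties are these.

- **(S)** There is a gauge $\psi$ with $\sum_n\psi(r_n)<\infty$ for every $r\in\mathcal R$.
- **(C)** There is a continuous $\sigma:\mathcal F\to H_1$ with $\sigma(g)\in\Gamma(g)$ for every $g$.

Property (S) holds for the summable sequences, and for any single null sequence. It fails for the set of all null sequences.

The following conditions are needed only for conclusion (III) below.

- (i) With each sequence, $\mathcal R$ contains its nonincreasing rearrangement.
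- (ii) $H_1=E\oplus X$, $H_2=E\oplus Y$ and $A=I\oplus A_0$, where $\dim E=\infty$. There is a family $\mathcal G$ of configurations for $A_0$, whose sets lie in fixed compact subsets of $X$ and $Y$, such that $\mathcal F=\{a+g:a\in E,\ g\in\mathcal G\}$. Here $a+g$ is obtained by translating every set of $g$ by $a$.

The family $\mathcal G$ is otherwise arbitrary.

**Theorem 2.1**

**(I)** Suppose that (S) holds. Put $m_n=n+\lceil n/\psi(1/n)\rceil$, choose $x_1\in H_1$, and let

$$\begin{cases}G_n=\dfrac1{m_n}\displaystyle\sum_{k=1}^{m_n}\sum_{i=1}^N\big[(I-S_i^k)+A^*(I-T_i^k)A\big],\\[3mm] x_{n+1}=\dfrac n{n+1}\big(x_n-n^{-1/2}G_nx_n\big).\end{cases}\tag{2.1}$$

For every problem in $\mathcal P(\mathcal F,\mathcal R)$, the sequence $\{x_n\}$ converges strongly to $P_\Gamma0$.

**(II)** Suppose that (C) holds, and let $\mathcal R$ be arbitrary. Then one method converges strongly to $\sigma(g)$ for every problem in $\mathcal P(\mathcal F,\mathcal R)$, where $g$ is the configuration of the problem.

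**(III)** Assume (i) and (ii). Suppose that some method converges weakly to a solution of every problem in $\mathcal P(\mathcal F,\mathcal R)$ whose mappings are all asymptotically nonexpansive and semi-compact. Then (S) or (C) holds.

Thus, under (i) and (ii), the class has a weakly convergent method if and only if it has a strongly convergent one, and this happens exactly when (S) or (C) holds.

### The proof of conclusion (I)

Let $r_k=\mu_k+\xi_k$. At most $\sum_k\psi(r_k)/\psi(1/n)$ terms exceed $1/n$. Hence $m_n^{-1}\sum_{k\le m_n}r_k=O(1/n)$.

Put $p=P_\Gamma0$, $s_n=\|x_n-p\|^2$, $y_n=x_n-n^{-1/2}G_nx_n$ and

$$D_n=\frac1{m_n}\sum_{k\le m_n}\sum_i\big(\|x_n-S_i^kx_n\|^2+\|Ax_n-T_i^kAx_n\|^2\big).$$

We have $\|G_nx_n\|^2\le N(1+\|A\|^2)D_n$. By (1.3), for large $n$,

$$\|y_n-p\|^2\le s_n-cn^{-1/2}D_n+O(n^{-3/2})(1+s_n).$$

Since $s_{n+1}\le\max\{\|p\|^2,\|y_n-p\|^2\}$, the sequence $\{x_n\}$ is bounded. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ now gives

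$$(n+1)s_{n+1}\le ns_n+b_n,\qquad b_n=2\langle p,p-x_{n+1}\rangle-c\sqrt n\,D_n+O(n^{-1/2}).$$

Suppose that $b_n\ge\epsilon>0$ along a subsequence. Along it, $D_n\to0$ and $x_{n+1}-x_n\to0$. Inequality (1.8) holds at every point, and averaging it over $k<m_n$ shows that $x_n-S_ix_n\to0$ and $Ax_n-T_iAx_n\to0$. By Lemma 1.4, a further subsequence of $\{x_{n+1}\}$ converges weakly to some $q\in\Gamma$. But $\langle p,p-q\rangle\le0$, a contradiction.

So $\limsup b_n\le0$, and summation gives $s_n\to0$.

### The proof of conclusion (II)

Choose dense sequences in $H_1$ and $H_2$. List their distances to the sets of a configuration $g'$ as $d_1(g'),d_2(g'),\dots$. Distance functions are nonexpansive, so convergence of configurations is equivalent to convergence of each $d_k$.

Let $g$ be the true configuration. At stage $n$, Proposition 1.7 provides numbers $d_{k,n}$ for $k\le n$, with $\lim_nd_{k,n}=d_k(g)$. Choose $g_n\in\mathcal F$ that minimizes, to within $1/n$,

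$$\sum_{k\le n}2^{-k}\min\{1,|d_k(g')-d_{k,n}|\}.$$

At $g'=g$ this sum tends to $0$. Hence $g_n\to g$, and the outputs $\sigma(g_n)$ converge to $\sigma(g)$.

### The proof of conclusion (III)

Assume that (S) fails, and fix a method as in (III). We shall encode a sequence of configurations in a single problem, in such a way that finitely many evaluations reveal only an initial part of the sequence. Convergence of the method will then force continuity.

Give $\mathcal G$ the maximum of the Hausdorff distances between corresponding sets. Let $d_0\ge1$ bound the diameters of all its sets, and put $\beta=1/(16d_0^2)$. Steps (1)–(3) are carried out for each of the $2N$ sets; we describe them for one.

**(1) First we join nearby configurations by retractions.**

For a closed convex set $C$, let $C^r=\{z:\operatorname{dist}(z,C)\le r\}$. The point $P_{C^r}z$ lies on $[P_Cz,z]$, at distance $\min\{r,\operatorname{dist}(z,C)\}$ from $P_Cz$. Consequently,

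$$P_{C^r}P_{C^{r'}}=P_{C^{\min(r,r')}},\qquad \|P_{C^r}z-P_{C^{r'}}z\|\le|r-r'|,\tag{2.2}$$

and $P_{C^r}$ maps every convex set containing $C$ into itself.

A *vertex over* $g\in\mathcal G$ assigns to each set $C$ of $g$ a retraction $\pi=P_C\rho_0$, where $\rho_0$ is a nonexpansive retraction of the whole space onto $C^b$ for some $b>0$. The choice $\pi=P_C$ is an example. By (2.2), we can decrease $b$ without changing $\pi$.

Consider two vertices with corresponding data $(C,\pi)$ and $(C',\pi')$. Let $h>0$ and $\delta=\beta h^2$. An *edge of length $3h$* from the first to the second specifies, for each pair of sets, a point $o\in C'$ and a nonexpansive retraction $\rho$ onto a closed convex set $D$, such that

$$C\cup C'\subset D\subset C^\delta\cap(C')^\delta,\qquad \pi=P_C\rho,\qquad \pi'=P_{C'}\rho.\tag{2.3}$$

Since (2.3) is symmetric, every edge has a reverse of the same length. We also have the following property.

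**(A)** *Given a vertex over $g$ and $h>0$, every $g'\in\mathcal G$ sufficiently close to $g$ carries a vertex reached from it by an edge of length $3h$.*

To see this, take $b\le\delta/2$, common to all the sets, and let $g'$ be within $b/2$ of $g$. Put $D=C^b$, $\rho=\rho_0$ and $\pi'=P_{C'}\rho$. Then (2.3) holds. Moreover, $(C')^{b/2}\subset D$, so $\pi'=P_{C'}(P_{(C')^{b/2}}\rho)$ has the form required of a vertex.

**(2) Next we construct an evolution along a walk.**

A *walk* is a nonempty sequence of consecutive edges of total length $\ell\le1$. An infinite walk is required to visit some vertex infinitely often, and we call that vertex its end. Place the edges consecutively in $[0,\ell]$.

On an edge occupying $[e-3h,e]$, put $\chi(u)=\min\{h,e-u\}$. For $s\le t$ in the same third of the edge, define

$$W(s,t)z=\begin{cases}P_{C^{r(s)}}\rho z&\text{on the first third},\\ P_{(C')^{r(t)}}\rho z&\text{on the second third},\\ o+\exp\!\big(\beta\chi(t)^2-\beta\chi(s)^2\big)(\pi'z-o)&\text{on the last third}.\end{cases}$$

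Here $r$ increases linearly from $0$ to $\delta$ on the first third, and decreases linearly to $0$ on the second.

These mappings are nonexpansive. By (2.2) and (2.3), on each third,

$$W(t,u)W(s,t)=W(s,u)\qquad(s\le t\le u).\tag{2.4}$$

At the four division points of the edge, $W(t,t)$ equals $\pi,\rho,\pi',\pi'$, from either side. We may therefore extend $W$ by composition across the division points, preserving (2.4).

The speed of $W(s,t)z$ in either time variable, when that variable equals $u$, is at most $2\beta d_0\chi(u)\le1$. Hence, for an infinite walk, $W$ extends continuously to $0\le s\le t\le\ell$. In all cases $W(\ell,\ell)$ is the retraction of the end vertex.

We claim that, for $s,s'\le t$,

$$\|W(s,t)z-W(s',t)z'\|\le\exp(\ell-t)\Big(\|z-z'\|^2+\tfrac14|s-s'|^2\Big)^{1/2}.\tag{2.5}$$

Assume that $s\le s'$. Let $m$ be the supremum of $\chi$ over the points of $(s,t)$ that are interior to edges, with $m=0$ if $s=t$. Take such a point $u$, in an edge ending at $e$. The mapping $W(u,\min\{t,e\})$ is a factor of $W(s,t)$, and its Lipschitz constant is at most $\exp(\beta(\ell-t)^2-\beta\chi(u)^2)$. Together with the speed estimate, this bounds the left side of (2.5) by

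$$\exp(\ell-t)\Big(\exp(-\beta m^2)\|z-z'\|+2\beta d_0m|s-s'|\Big).$$

Now $\exp(-2\beta m^2)+16\beta^2d_0^2m^2=\exp(-2\beta m^2)+\beta m^2\le1$, because $\beta m^2\le1/16$. The Cauchy–Schwarz inequality proves (2.5).

**(3) Next we turn a walk into asymptotically nonexpansive mappings.**

A *profile* for the walk is a sequence $a_1\ge a_2\ge\dots>0$ with $\sum a_i^2=\ell$. Put $\tau_n=\sum_{i>n}a_i^2$. Given an orthonormal sequence $\{e_i\}\subset E$, let $a=\sum a_ie_i$. For $v\in E$, define

$$\bar v_i=\min\{a_i,\langle v,e_i\rangle^+\},\qquad Uv=a_1e_1+\sum_i\min\{\bar v_i,a_{i+1}\}e_{i+1}.$$

Then $U$ is nonexpansive, and

$$U^nv=\sum_{i\le n}a_ie_i+\sum_i\min\{\bar v_i,a_{i+n}\}e_{i+n},\qquad \|U^nv-a\|^2\le\tau_n.\tag{2.6}$$

Put $t_0(v)=\sum\bar v_i^2$ and $t_n(v)=\|U^nv\|^2=t_0(U^nv)$ for $n\geq1$. Summing the inequalities $\min\{\bar v_i,a_{i+1}\}^2\ge\bar v_i^2-a_i^2+a_{i+1}^2$ gives $t_0\le t_1$. Hence $t_0\le t_1\le t_2\le\dots\le\ell$, and $t_n\ge\ell-\tau_n$. Define

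$$S(v,z)=\big(Uv,\ W(t_0(v),t_1(v))z\big).\tag{2.7}$$

By (2.4), $S^n(v,z)=(U^nv,W(t_0(v),t_n(v))z)$.

Fix $n$, and let $\Delta$ denote the difference of values at two points. Put $p_i=\min\{\bar v_i,a_{i+n}\}$ and $q_i=\bar v_i-p_i$. Since $\Delta p_i$ and $\Delta q_i$ have the same sign,

$$\|\Delta p\|^2+\|\Delta q\|^2\le\|\Delta v\|^2,\qquad \|\Delta U^nv\|=\|\Delta p\|.$$

Splitting the integral $\int u\,du$ at $a_{i+n}$ gives $\frac12|\Delta(\bar v_i^2)|\le a_{i+n}|\Delta p_i|+a_i|\Delta q_i|$. Thus $\frac12|\Delta t_0|\le\sqrt{\tau_n}\|\Delta p\|+\|\Delta q\|$. With (2.6), we obtain

$$\|\Delta U^nv\|^2+\tfrac14|\Delta t_0|^2\le(1+\sqrt{\tau_n})^2\|\Delta v\|^2,\qquad |\Delta t_n|\le2\sqrt{\tau_n}\|\Delta v\|.$$

Replace the smaller value of $t_n$ by the larger, at a cost of at most $|\Delta t_n|$, and apply (2.5). This gives

$$\operatorname{Lip}(S^n)\le\exp(\tau_n)(1+\sqrt{\tau_n})+2\sqrt{\tau_n}\le1+7\sqrt{\tau_n}.\tag{2.8}$$

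So $S$ is asymptotically nonexpansive. If $(C,\pi)$ belongs to the end vertex, then $F(S)=a+C$.

The mapping $S$ is also semi-compact. Indeed, if $(v_k,z_k)-S(v_k,z_k)\to0$, then $\|v_k-a\|\le n\|v_k-Uv_k\|+\sqrt{\tau_n}$ for all $n$, so $v_k\to a$. Hence $z_k-\pi z_k\to0$, and $C$ is compact.

Call the profile *admissible* if $\tau_n=O(r_n^2)$ for some positive sequence $r\in\mathcal R$. By (2.8), inequality (1.1) then holds with $\mu_n=r_n$, $\xi_n=0$ and $\phi$ a multiple of $t^2$. Using the same $U$ for all $2N$ sets, we obtain a problem on which our method must converge.

Admissible profiles will come from the following fact.

**(B)** *For every $\omega:\mathbb N\to\mathbb N$, some nonincreasing $r\in\mathcal R$ satisfies $r_{\omega(j)}\ge2^{-j}$ for infinitely many $j$.*

Suppose not. By (i), each $r\in\mathcal R$ then has fewer than $\omega(j)$ terms in $[2^{-j},2^{1-j})$ for all large $j$. A gauge with $\psi(2^{1-j})\le2^{-j}/\omega(j)$ for all $j$ would give (S). This proves (B). In particular, $\mathcal R$ contains a positive nonincreasing sequence $r^0$.

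**(4) Next we conceal the later part of the walk from the method.**

Choose $\{e_i\}$ during the run. When the method announces its $k$th query, select by a fixed rule a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the $E$-components of the first $k$ queries.

For the $k$th query we then have $\bar v_i=0$ for all $i\ge k$. By (2.7), its answer depends only on the query, on $e_1,\dots,e_k$, on $a_1,\dots,a_k$, and on the edges covering $[0,\sum_{i\le k}a_i^2]$. So the recursion is well defined, and it is the run of the method on the resulting problem.

A *history* $\theta$ consists of a finite walk of length $\ell(\theta)<1$ and a nonempty list $a_1\ge\dots\ge a_m>0$ with $\sum_{i\le m}a_i^2<\ell(\theta)$. An *extension* is a history obtained by appending edges or entries. A history determines the $m$th output of the method; let $x(\theta)$ be its $X$-component. By (A), there are histories ending over every $g\in\mathcal G$.

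If $k\ge a_m^{-2}$, we can add any amount $w\in(0,1]$ to $\sum a_i^2$, while preserving monotonicity, by appending $k$ copies of $\sqrt{w/k}$. In particular, every history has an admissible completion with the same walk. Put $a_i=\epsilon2^{-i}r_i^0$ for $i>m+k$, and fill the $k$ intermediate places equally so that $\sum a_i^2=\ell(\theta)$. For small $\epsilon$, this is an admissible profile.

Let $\{f_i\}$ be an orthonormal basis of $X$, and put $|x|^2=\sum4^{-i}\langle x,f_i\rangle^2$. Weakly convergent sequences converge in $|\cdot|$, and $|\cdot|$ induces the usual topology on compact sets. Call $\theta$ *$\epsilon$-stable, with margin $b>0$,* if

$$|x(\theta')-x(\theta)|\le\epsilon\quad\text{for every extension }\theta'\text{ with }\ell(\theta')<\ell(\theta)+b.$$

**(5) Next we prove that, for all $\epsilon,b>0$, every history $\theta$ has an $\epsilon$-stable extension with the same end vertex and with length less than $\ell(\theta)+b$.**

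Suppose that this fails. We may assume that $\ell(\theta)+b<1$. Let $\nu$ be the end vertex. For each finite $J\subset\mathbb N$, we construct a history $\theta_J$ ending at $\nu$, starting from $\theta_\emptyset=\theta$. Let $m_J$ be the length of its list, and put

$$k_J=\lceil a_{m_J}^{-2}\rceil,\qquad n_J=m_J+k_J.$$

For $j$ larger than all elements of $J$, obtain $\theta_{J\cup\{j\}}$ in three moves.

- Append $k_J$ equal entries so that $0<\ell(\theta_J)-\sum_{i\le n_J}a_i^2<4^{-j}$. Call the result $\theta'$.
- Since $\theta'$ is not $\epsilon$-stable, choose an extension $\theta''$ that adds length less than $b4^{-j}$ and satisfies $|x(\theta'')-x(\theta')|>\epsilon$.
- Return to $\nu$ along the reverses of the edges just added.

The total length added to $\theta$ is always less than $2b\sum_j4^{-j}<b$, so the recursion can continue.

Put $\omega(j)=\max\{n_J:\max J=j\}$, a maximum over finitely many sets. By (B), there are a nonincreasing $r\in\mathcal R$ and indices $j_1<j_2<\cdots$ with $r_{\omega(j_l)}\ge2^{-j_l}$. Let $J_l=\{j_1,\dots,j_l\}$.

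The union of the histories $\theta_{J_l}$ is a walk with end $\nu$, together with a profile for it. For $n_{J_{l-1}}\le n\le n_{J_l}$,

$$\tau_n\le4^{-j_l}+2\sum_{j\ge j_l}4^{-j}\le4\cdot4^{-j_l}\le4r_n^2.$$

So this profile is admissible, and the outputs converge weakly. But the second move provides arbitrarily late pairs of outputs whose $X$-components differ by more than $\epsilon$ in $|\cdot|$. This contradiction proves the assertion.

**(6) Finally we construct the selection.**

Let $\Psi(g)$ consist of those $y\in\Gamma(g)$ such that, for every $\epsilon>0$, some $\epsilon$-stable history $\theta$ ending over $g$ satisfies $|x(\theta)-y|\le\epsilon$. We need one more fact.

**(D)** *If $\theta'$ ends over $g'$ and $\ell^*>\ell(\theta')$, then some $y'\in\Psi(g')$ is a $|\cdot|$-limit of points $x(\theta_k)$, where each $\theta_k$ extends $\theta'$ and has length less than $\ell^*$.*

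By step (5), choose successive extensions $\theta_k$ ending over $g'$, where $\theta_k$ is $(1/k)$-stable with margin $b_k$. At each choice, add so little length that

$$\ell(\theta_k)<\ell^*,\qquad \ell(\theta_k)<\ell(\theta_i)+b_i\quad(i<k).$$

Then $|x(\theta_k)-x(\theta_i)|\le1/i$ for $i<k$.

Run the method on an admissible completion of $\theta_k$ with the same walk. The $X$-component $y_k$ of its weak limit lies in $\Gamma(g')$, and stability gives $|y_k-x(\theta_k)|\le1/k$. Thus $\{y_k\}$ is $|\cdot|$-Cauchy in the compact set $\Gamma(g')$. Its limit $y'$ satisfies $|y'-x(\theta_i)|\le1/i$ for every $i$. This proves (D), and shows that $\Psi$ has nonempty values.

Now let $y\in\Psi(g)$ and $\epsilon>0$. Take an $\epsilon$-stable history $\theta$ ending over $g$, with margin $b$ and $|x(\theta)-y|\le\epsilon$. Choose $h>0$ with $3h<\min\{b,1-\ell(\theta)\}$. For every $g'$ close enough to $g$, property (A) lets us append an edge of length $3h$ ending over $g'$. Apply (D) with $\ell^*=\ell(\theta)+b$. It gives $y'\in\Psi(g')$ with $|y'-x(\theta)|\le\epsilon$, and hence $|y'-y|\le2\epsilon$.

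All values of $\Psi$ lie in one compact set, so $\Psi$ is lower semicontinuous for the norm of $X$. Since $\Gamma(g)$ is closed and convex, Lemma 1.5 gives a continuous $\sigma_0$ on $\mathcal G$ with $\sigma_0(g)\in\Gamma(g)$.

Define $\sigma(a+g)=a+\sigma_0(g)$, and suppose that $a^{(n)}+g_n\to a+g$ in $\mathcal F$. For corresponding sets $C^{(n)}$ and $C$, and every $z$,

$$\|a^{(n)}-a\|^2+\operatorname{dist}(z,C^{(n)})^2\to\operatorname{dist}(z,C)^2.$$

Taking $z\in C$ gives $a^{(n)}\to a$. The distance functions therefore converge pointwise, and so uniformly on the fixed compact sets. This is Hausdorff convergence of $g_n$ to $g$. Hence $\sigma$ is continuous and (C) holds. Theorem 2.1 is proved. ∎

**Corollary 2.2**

(a) Fix $K>0$, and let $\mathcal F$ consist of all configurations satisfying

$$\operatorname{dist}(x,\Gamma(g))\le K\max_i\{\operatorname{dist}(x,C_i),\operatorname{dist}(Ax,Q_i)\}\qquad(x\in H_1).$$

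For arbitrary $\mathcal R$, one method converges strongly to $P_\Gamma0$ on $\mathcal P(\mathcal F,\mathcal R)$.

(b) Assume (ii), with $X$ and $Y$ finite-dimensional. Suppose that every $g\in\mathcal G$ has either a unique solution, or a solution $x$ with $x\in\operatorname{int}C_i$ and $A_0x\in\operatorname{int}Q_i$ for all $i$. For arbitrary $\mathcal R$, the class has a strongly convergent method.

(c) Assume (i) and (ii), with $N=1$, $X=Y=\mathbb R^2$ and $A_0=I$. Let $\mathcal G$ consist of the pairs of segments in $[-2,2]^2$ whose relative interiors meet. The class has a weakly convergent method if and only if (S) holds.

*Proof* (a) Let $g_n\to g$, and let $p_n,p$ be the solutions of minimal norm. The hypothesis gives $\operatorname{dist}(p,\Gamma(g_n))\to0$, so $\limsup\|p_n\|\le\|p\|$. If a subsequence of $\{p_n\}$ converges weakly to $q$, then

$$\operatorname{dist}(u,C_i)^2\le\|u-q\|^2+\sup_n\|p_n-q\|^2\qquad(u\in H_1).$$

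Taking $u=q+t(q-P_{C_i}q)$ and letting $t\to\infty$ gives $q\in C_i$. Likewise $Aq\in Q_i$. Hence $q=p$, and $p_n\to p$ in norm. Now apply (II).

(b) At a configuration with a unique solution, $\Gamma$ is lower semicontinuous on $\mathcal G$ by compactness. In the other case, the interior solutions are dense in $\Gamma(g)$, and each of them solves all sufficiently close configurations. Lemma 1.5 and the last paragraph of step (6) give (C).

(c) Let $C=[-1,1]\times\{0\}$ and $Q_n^\pm=\{(t,(t\mp\frac12)/n):|t|\le1\}$. Both sequences $(C,Q_n^\pm)$ converge to $(C,C)$, while their unique solutions are $(\pm\frac12,0)$. So (C) fails, and Theorem 2.1 applies. ∎

**Remark 2.3** The growth condition on $\phi$ and the semi-compactness used in [2] are not needed in (I) or (II). Corollary 2.2 shows that an interior point condition can replace summability. It also shows that polyhedrality, a relative interior condition and semi-compactness, even together, cannot. Conclusion (II) is an existence statement and makes no claim of efficiency.

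**Remark 2.4** Conclusion (III) is proved only for deterministic methods and under (i) and (ii). The infinite-dimensional factor cannot simply be omitted. If $\dim H_1<\infty$, let $x_n$ minimize

$$\|x\|^2+n\sum_i\big(\|x-S_ix\|+\|Ax-T_iAx\|\big)$$

over a finite $n^{-2}$-net of the ball of radius $n$. The minimum is at most $\|P_\Gamma0\|^2+o(1)$, so $x_n\to P_\Gamma0$ without (S) or (C).
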